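# Classification of Positive Solutions of the Lane–Emden Equation in a Strip for $1<p\le 3$ and Its Applications to Thin Annuli

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax methods produce many positive solutions of $\Delta u+u^p=0$ on an annulus, but they do not tell what other solutions exist. In this paper we study the whole solution set in the plane for $1<p\le3$, under the zero Dirichlet condition. In a strip, the positive solutions form, up to translation, a single arc. It consists of the one-dimensional solution, a family of periodic solutions, and one decaying solution. On every sufficiently thin annulus, each nonradial positive solution has dihedral symmetry, $k$ equal and equally spaced peaks for some $k\ge1$, and Morse index $2k-1$ or $2k$. The number of positive solutions, up to rotation, is comparable to the ratio of the radius to the width. No symmetry and no bound on the energy or the Morse index is assumed. The threshold on the width is not explicit.

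**Keywords.** Multiple solutions, Morse index, Lane–Emden equation, strip, annulus

**AMS subject classifications.** 35J61, 35B06, 35B09, 58E05

**Abbreviated title.** Positive Solutions in Strips and Thin Annuli

## 1 Introduction

A superlinear elliptic equation may have many unstable solutions. Once some have been found, one wants to know whether the list is complete and how unstable each member is. Our model problem is

$$\Delta v+v^p=0,\quad v>0\ \text{ in }\Omega\subset\mathbb R^2,\qquad v=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The *Morse index* (MI) of a solution is the number of negative Dirichlet eigenvalues of $-\Delta-pv^{p-1}$.

On a disk every solution is radial [10]. On bounded convex domains, uniqueness has recently been proved [2, 6]. The annulus is different: Coffman [7] and Y.Y. Li [16] showed that the number of nonequivalent solutions tends to infinity as the annulus becomes thin. Further solutions on annuli and tubes have been obtained by bifurcation [13] and by gluing copies of a decaying solution in a strip [9, 5]; see also [1]. The nondegeneracy of that building block was studied by Dancer [8]. These are constructions, and they leave open whether other solutions exist. Symmetry theorems on the annulus, such as [19, 12], assume a low Morse index, possibly within a prescribed symmetry class.

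Li–Zhou [15] developed a local minimax method and applied it to (1.1) with $p=3$. On the annulus with radii $0.7$ and $1$, they added peaks one at a time, starting from initial mounds that all lie in one half of the domain. They labelled the results MI $=1,2,3,4$, and noted that the labels had not been verified. Their experiment raises three questions. Which arrangements of peaks can occur? What are their Morse indices? How many solutions are there?

We address these questions for $1<p\le3$ and sufficiently thin annuli (Theorem 5.1). Only regular arrangements occur, and a solution with $k$ peaks has MI $=2k-1$ or $2k$. The number of solutions, up to rotation, grows linearly with the ratio of the radius to the width. When the peaks are far apart compared with the width, the $k$-peak solution is unique and has MI $=2k-1$.

Let $I=(-\pi/2,\pi/2)$ and $S=\mathbb R\times I$. If $\Omega$ is the annulus with radii $e^{\pm\pi\varepsilon/2}$, then $u(x,y)=\varepsilon^{2/(p-1)}v(e^{\varepsilon(y+ix)})$ has period $2\pi/\varepsilon$ in $x$ and solves

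$$\Delta u+e^{2\varepsilon y}u^p=0\ \text{ in }S,\qquad u=0\ \text{ on }\partial S. \tag{1.2}$$

Let $\mathcal S_\varepsilon$ be the set of all nonnegative solutions of (1.2) in $C^2(S)\cap C(\bar S)$. Without an energy bound the peaks need not separate, so one has to know all of $\mathcal S_0$. We determine this set for $1<p\le3$ in Theorem 4.1.

The closest classification known to us is the recent one in [21]. It concerns positive solutions of $-\Delta u+u=u^3$ in the whole plane that decay uniformly in one direction. We are not aware of an earlier classification for the Dirichlet strip or for thin annuli.

The proof has three parts.

(1) We bound $pu^{p-1}$, for all $u\in\mathcal S_0$, by an explicit function of $y$.

(2) Under this bound, we show that a solution is determined by two numbers measured on one cross-section.

(3) We show that this property survives for small $\varepsilon>0$, although the symmetry in $y$ is lost.

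Treating $x$ as a time variable goes back to Kirchgässner [14]. Global finite-dimensional reductions in a strip are due to Mielke [17], and weighted $L^2$ estimates were used for sharp gap conditions by Miklavčič [18]. The new point here is that dimension two suffices for every positive solution.

Sections 2 and 3 contain parts (1) and (2). Section 4 treats the strip, and Section 5 treats part (3) and the annulus. Throughout, $p\in(1,3]$ is fixed and constants may depend on $p$.

## 2 A Priori Estimates

LEMMA 2.1. *(i) The functions in $\mathcal S_\varepsilon$, $0\le\varepsilon\le1$, are uniformly bounded.*

*(ii) For each $R>0$ there is $C$ such that these functions satisfy*
$$C^{-1}u(x,0)\cos y\le u(x',y)\le Cu(x,0)\cos y\qquad\text{for }|x'-x|\le R.$$
*On the same set, their $C^{2}$ norms and a Hölder norm of $D^2u$ are at most $Cu(x,0)$.*

*(iii) Each $u\in\mathcal S_0$ is even in $y$ and nonincreasing in $|y|$.*

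Proof. If (i) fails, the doubling lemma [20] on $\bar S$ and a rescaling give a bounded positive solution of $\Delta u+u^p=0$ in the plane, or in a half-plane with zero boundary values. Neither exists [11]. Part (ii) then follows from the boundary Harnack inequality, Hopf's lemma and Schauder estimates. Part (iii) is the theorem of Berestycki–Caffarelli–Nirenberg [3, 4] for positive Dirichlet solutions of $\Delta u+f(u)=0$ in a strip, with $f$ Lipschitz and $f(0)\ge0$. ∎

Let $u_n\in\mathcal S_{\varepsilon_n}$, $\varepsilon_n\to0$ and $x_n\in\mathbb R$. Along a subsequence, the translates $u_n(\cdot+x_n,\cdot)$ converge in $C^2_{loc}(\bar S)$ to a member of $\mathcal S_0$. If $u_n\neq0$, we may also divide them by $u_n(x_n,0)$. They then converge to a positive solution of $\Delta v+\tau v^p=0$, $\tau\ge0$, which we call a *normalized limit*. Such a $v$ is either a multiple of a member of $\mathcal S_0$ or harmonic. In the second case $v=(c_1e^x+c_2e^{-x})\cos y$.

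LEMMA 2.2. *If $u\in\mathcal S_0$, then $u/\cos y$ is nonincreasing in $|y|$. That is, $-u_y\ge u\tan y$ for $0\le y<\pi/2$.*

Proof. Let $u\ne0$. The quotient $q_u=-u_y\cos y/(u\sin y)\ge0$ extends continuously to $0\le y\le\pi/2$. It equals $-u_{yy}/u$ at $y=0$ and $1$ at $y=\pi/2$.

Suppose $\beta=\inf q_u<1$. A minimizing sequence gives a normalized limit $v$ with $q_v\ge\beta$ and $q_v(0,y_0)=\beta$ for some $y_0\in[0,\pi/2)$. The function $\eta=-v_y\cos y-\beta v\sin y$ is nonnegative for $y\ge0$, and a direct computation gives
$$\Delta\eta+2\tan y\,\eta_y+(p\tau v^{p-1}-1)\eta=\frac{2(1-\beta)v_y}{\cos y}-\beta(p-1)\tau v^p\sin y\le0 .$$
If $y_0>0$, then $\eta$ has an interior zero. If $y_0=0$, then $\eta=\eta_y=0$ at the origin. By the strong maximum principle or Hopf's lemma, $\eta\equiv0$. Hence $q_v\equiv\beta$, which is false at $y=\pi/2$. ∎

Define
$$\bar u(x)=\frac2\pi\int_Iu(x,y)\cos y\,dy,\qquad \alpha=\Big(\frac{2(p+1)}3\Big)^{1/(p-1)} .$$

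LEMMA 2.3. *If $u\in\mathcal S_0$, then $\bar u\le\alpha$.*

Proof. Let $E$ denote the mean with respect to $\frac2\pi\cos^2y\,dy$, and put $A=u/\cos y$. Both $A$ and $\cos y$ are nonincreasing in $|y|$. The inequalities of Chebyshev and Jensen give
$$\bar u-\bar u''=E[A^p\cos^{p-1}y]\ge E[A]^p\,E[\cos^2y]=\tfrac34\bar u^p .$$
Put $\Phi(a)=a^2-\frac{3}{2(p+1)}a^{p+1}$, whose positive zero is $\alpha$. Then $\bar u'^2-\Phi(\bar u)$ is nondecreasing wherever $\bar u'\le0$.

Passing to a limit of translates, we may assume that $\bar u$ attains its supremum $a_0$ at $0$. Suppose $a_0>\alpha$. Then $\bar u''(0)<0$, and $\bar u'^2\ge\Phi(\bar u)-\Phi(a_0)$ for $x>0$ as long as $\bar u$ decreases. Since $\Phi>\Phi(a_0)$ on $[0,a_0)$, the function $\bar u$ reaches $0$ at a finite $x$. This contradicts positivity. ∎

LEMMA 2.4. *If $u\in\mathcal S_0$, then $M=\sup u\le\frac{\sqrt7}{2}\alpha$.*

Proof. As before, we may assume $u(0,0)=M$. The function $\zeta=\rho e^{i\varphi}=\tanh\frac{x+iy}2$ maps $S$ conformally onto the unit disk. Since $u$ is bounded,
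$$M=\iint_S Gu^p,\quad \bar u(0)=\iint_SG_1u^p,\qquad G=\frac1{2\pi}\log\frac1\rho,\quad G_1=\frac1\pi e^{-|x|}\cos y .$$
For $t>1$ put $K(t)=\iint_S(G-tG_1)^+$. Then $M\le t\alpha+K(t)M^p$. We may assume $r=M/\alpha\ge1$. Since $\alpha^{p-1}\le8/3$,

$$r-\tfrac83K(t)r^3\le t. \tag{2.1}$$

Using $e^{-x-iy}=(1-\zeta)/(1+\zeta)$, we find
$$K(t)=\frac8\pi\int_0^{\pi/2}\!\!\int_0^1\frac{\Psi^+\rho\,d\rho}{|1-\zeta^2|^2}\,d\varphi,\qquad \Psi=\log\frac1\rho-\frac{2t(1-\rho^2)}{1+2\rho\cos\varphi+\rho^2}.$$
We have $\Psi\le\Psi_0(\rho)=\log\frac1\rho-2t\frac{1-\rho}{1+\rho}$. The function $\Psi_0$ changes sign only once on $(0,1)$, because $\frac{1+\rho}{1-\rho}\log\frac1\rho$ is decreasing.

First take $t=6/5$. Then $\Psi_0$ decreases on $(0,0.21)$, and $\Psi_0(0.21)<0<\Psi_0(0.2)<0.01$. Also
$$\int_0^{0.2}\Psi_0\,\rho\,d\rho=0.02\log5+0.01-2.4\,(0.38-2\log1.2)=0.005332\ldots$$
Hence $\int\Psi_0^+\rho\,d\rho<0.00536$. For $\rho\le0.21$ we have $|1-\zeta^2|^{-2}\le1+2.2\rho^2$. The mean of this increasing function on $(0,0.21)$ with respect to $\rho\,d\rho$ is less than $1.049$. By Chebyshev's inequality, the inner integral in $K(6/5)$ is less than $0.00563$.

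For $\varphi\ge\pi/3$ and $\rho\le0.21$ we can do better. There $|1-\zeta^2|\ge1$ and
$$\frac{1-\rho^2}{1+2\rho\cos\varphi+\rho^2}\ge1-\rho-\rho^2\ge1-\tfrac54\rho .$$
Thus $\Psi\le\log\frac1\rho-2.4+3\rho$. The right side decreases on $(0,0.21)$ and vanishes at some $\rho_1<0.14$. Integrating by parts, we see that the inner integral is at most $\rho_1^2/4-\rho_1^3/2<0.00353$. Therefore
$$K(6/5)<\tfrac83(0.00563)+\tfrac43(0.00353)=0.01972,$$
and (2.1) gives $r-0.0526r^3\le1.2$. The left side is concave, and it exceeds $1.201$ at $r=\sqrt7/2$ and at $r=7/2$. So $r\notin[\sqrt7/2,\,7/2]$.

Next take $t\ge2$. Then $\Psi_0(1/7)<0$, and $\Psi\le\log\frac1\rho-\frac32t$ for $\rho\le1/7$. Hence $K(t)\le(49/48)^2e^{-3t}<1.05e^{-3t}$. If $r\ge7/2$, then (2.1) with $t=2r/3$ gives $1\le8.4r^2e^{-2r}$, which is false. ∎

THEOREM 2.1. *Let $\theta=(p-1)/2\in(0,1]$. Every $u\in\mathcal S_0$ satisfies*
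$$pu^{p-1}\le B(y):=5(1-\theta)+14\,\theta\cos^2y .$$

Proof. By Lemmas 2.2 and 2.4, $pu^{p-1}\le\frac23p(p+1)(\frac74\cos^2y)^\theta$. The factor $\frac23p(p+1)$ is log-concave in $\theta$. At $\theta=1$ it equals $8$ and has logarithmic derivative $7/6>\log(8/5)$. So it is at most $5^{1-\theta}8^\theta$. Finally, $5^{1-\theta}(14\cos^2y)^\theta\le B(y)$ by the inequality of the means. ∎

## 3 Two Numbers Determine a Solution

Consider $-\partial_y^2-B$ on even functions on $I$, with the Dirichlet condition. Let $\Lambda_1<\Lambda_2$ be its first two eigenvalues, and let $\chi>0$ be the first eigenfunction, with $\int\chi^2=1$. Put
$$b=\int_IB\chi^2,\qquad d=\int_I\chi'^2,\qquad \mu=\sqrt{11/5}.$$
Thus $\Lambda_1=d-b$.

LEMMA 3.1. *We have $\Lambda_2>\mu^2$ and $b^2<8\mu^2(b-2d)$.*

Proof. Expand even functions in the orthonormal basis $\sqrt{2/\pi}\cos ny$, $n$ odd. For $\theta=1$,
$$\int_I(f'^2-Bf^2)=-9.5f_1^2+\sum_{n\ge3}(n^2-7)f_n^2-7\sum_{n\ge1}f_nf_{n+2}.$$
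Restrict this form to the hyperplane $f_1=-0.3f_3$. We use
$$7|f_3f_5|\le0.8f_3^2+15.32f_5^2,\qquad 7|f_5f_7|\le0.4f_5^2+31f_7^2,$$
and $7|f_nf_{n+2}|\le3.5(f_n^2+f_{n+2}^2)$ for $n\ge7$. The form is then at least
$$2.445f_3^2+2.28f_5^2+7\sum_{n\ge7}f_n^2\ \ge\ 2.24\|f\|^2 .$$
For $\theta=0$ the form is at least $3\|f\|^2$ on the same hyperplane. It is affine in $\theta$, so $\Lambda_2\ge2.24>\mu^2$.

Now let $\kappa=7\theta/2$ and $\ell=-\Lambda_1-5(1-\theta)$. The coefficients $c_n$ of $\chi$ satisfy
$$(1-3\kappa+\ell)c_1=\kappa c_3,\qquad (n^2-2\kappa+\ell)c_n=\kappa(c_{n-2}+c_{n+2})\quad(n\ge3).$$
They are positive, because the off-diagonal entries of this tridiagonal form are negative. With $r_n=c_{n+2}/c_n$, we get $\ell=3\kappa-1+\kappa r_1$ and
$$r_{n-2}\le\frac{\kappa}{n^2-1+\kappa(1-r_n)}\qquad\text{whenever }r_n\le1 .$$
Since $c_n\to0$, we have $r_n\le1$ for infinitely many $n$, and hence for all $n$. As $\kappa\le3.5$, it follows in turn that $r_n<0.073$ for $n\ge5$, that $r_3<0.13$, and that $r_1<0.317$. Thus
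$$0\le d-1=\sum(n^2-1)c_n^2\le8.42\,c_3^2\le\frac{8.42\,r_1^2}{1+r_1^2}<0.77 .$$
Moreover,
$$b=5(1-\theta)+(3+r_1)\kappa+d-1\in[5,\,12.4].$$
The inequality $b^2<17.6(b-3.54)$ holds at both ends of this interval, and so throughout it. ∎

DEFINITION 3.1. *A continuous function $V$ on $\bar S$ is* admissible *if it is even in $y$ and $0\le V\le B$. Then $\mathcal J(V)$ is the space of solutions of $\Delta w+Vw=0$ that vanish on $\partial S$, are even in $y$, and satisfy $e^{-\mu|x|}w\in L^2(S)$. For any function $w$ we write*
$$a_w(x)=\int_Iw(x,y)\chi(y)\,dy,\qquad z_w(x)=(a_w(x),a_w'(x))\in\mathbb R^2 .$$

Let $u,v\in\mathcal S_0$. By Theorem 2.1, the potentials $pu^{p-1}$ and $V=p\int_0^1(tu+(1-t)v)^{p-1}dt$ are admissible. We have $u_x\in\mathcal J(pu^{p-1})$ and $u-v\in\mathcal J(V)$.

THEOREM 3.1. *There is $C$ such that, for every admissible $V$, every $w\in\mathcal J(V)$ and every $x_0$,*
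$$\iint_Se^{-2\mu|x-x_0|}w^2\le C|z_w(x_0)|^2 .$$

Proof. Take $x_0=0$. By elliptic estimates, the first and second derivatives of $w$ lie in the same weighted space as $w$. Write
$$W=e^{-\mu|x|}w=A(x)\chi+W_\perp,\qquad H(x)=-\int_I(B-V)W\chi\,dy,$$
where $W_\perp$ is orthogonal to $\chi$ on each cross-section. The equation is

$$-w_{xx}+(-\partial_y^2-B)w=-(B-V)w. \tag{3.1}$$

Testing (3.1) with $e^{-\mu|x|}W_\perp$ and dropping $\|\partial_xW_\perp\|^2$, we get
$$(\Lambda_2-\mu^2)\|W_\perp\|^2\le-\iint(B-V)WW_\perp .$$
Add $\int H(A+2H/b)\,dx$ to both sides. The right side becomes
$$-\iint(B-V)W\Big(W+\frac{2H\chi}b\Big)\le\iint B\,\frac{H^2\chi^2}{b^2}=\frac1b\int H^2 .$$
Hence

$$b(\Lambda_2-\mu^2)\|W_\perp\|^2+\int_{\mathbb R}(H^2+bHA)\,dx\le0. \tag{3.2}$$

Put $m=\mu^2-\Lambda_1=\mu^2+b-d$. Projecting (3.1) onto $\chi$ gives $H=-(A''+2\mu A'+mA)$ for $x>0$. After integration by parts,
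$$\int_0^\infty(H^2+bHA)=\int_0^\infty\big[A''^2+(2m-b-4\mu^2)AA''+m(m-b)A^2\big]+O(|z_w(0)|^2).$$
The discriminant of the form in brackets is $b^2-8\mu^2(b-2d)$. By Lemma 3.1 the form is positive definite. The same computation applies for $x<0$, and (3.2) gives the estimate. ∎

COROLLARY 3.1. *Let all potentials below be admissible.*

*(i) If $w\in\mathcal J(V)$ and $z_w(x_0)=0$, then $w=0$. In particular, $\dim\mathcal J(V)\le2$.*

*(ii) Let $V_n\to V$ locally uniformly, $w_n\in\mathcal J(V_n)$ and $|z_{w_n}(0)|=1$. Then a subsequence of $w_n$ converges in $C^1_{loc}(\bar S)$ to a nonzero member of $\mathcal J(V)$.*

*(iii) There are $R,\delta>0$ with the following property. Suppose that $V\le\delta$ for $x\le x_0+R$ and that $0\ne w\in\mathcal J(V)$. Then $|z_w(x)|\ge ce^{5x/4}$ for $x\le x_0$, with some $c>0$. If also $a_w\to0$ as $x\to-\infty$, then $a_w(x_0)\neq0$.*

Proof. Parts (i) and (ii) follow from Theorem 3.1 and elliptic estimates.

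By (i), the space $\mathcal J(0)$ is spanned by $e^{\pm x}\cos y$, so its members satisfy $a_w''=a_w$. In (ii), the functions $a_{w_n}''$ also converge, by (3.1). A compactness argument therefore gives $R,\delta$ such that
$$|a_w''(x)-a_w(x)|\le\tfrac14|z_w(x)|$$
whenever $V\le\delta$ on $[x-R,x+R]\times I$. At such points $|(\log|z_w|)'|\le5/4$, and $|a_w|$ cannot have a positive local maximum. Both claims in (iii) follow. ∎

We also need to control functions that are odd in $y$. A *Jacobi field* of $u\in\mathcal S_\varepsilon$ is a solution of the linearization of (1.2) at $u$ that vanishes on $\partial S$.

LEMMA 3.2. *There are $\sigma>0$ and a continuous function $h:[0,\infty)\to[\sigma,\sqrt2]$, equal to $\sqrt2$ near $0$, with the following property. If $u\in\mathcal S_0$ and $w$ is a Jacobi field of $u$ with*
$$|w(x,y)|\le C\exp\Big|\int_0^xh(u(t,0))\,dt\Big|,$$
*then $w$ is even in $y$. In particular, bounded Jacobi fields of $u$ belong to $\mathcal J(pu^{p-1})$.*

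Proof. Let $u\ne0$. On $S^+=\mathbb R\times(0,\pi/2)$, the function $g=-u_y$ is a positive solution of the linearized equation. Write $g=k(x,y)\sin y$. For $\phi\in C_c^\infty(S^+)$,
$$\iint(|\nabla\phi|^2-pu^{p-1}\phi^2)=\iint g^2|\nabla(\phi/g)|^2\ge\iint\lambda(x)\phi^2,\qquad\lambda(x)=3\Big(\frac{\min_yk}{\max_yk}\Big)^2 .$$
Here we used $\int_0^{\pi/2}f'^2\sin^2y\ge3\int_0^{\pi/2}f^2\sin^2y$, which is Poincaré's inequality for $f\sin y$. For $u=0$ we may take $\lambda=3$.

By Lemmas 2.1 and 2.2, $\lambda$ has a positive lower bound independent of $u$ and $x$. Harmonic normalized limits have $k$ independent of $y$. Hence $\lambda(x)\to3$ uniformly as $u(x,0)\to0$. We can therefore choose $\sigma$ and $h$ so that $\lambda(x)\ge h(u(x,0))^2+2\sigma^2$.

Let $w_o$ be the odd part of $w$, and put $F(x)=|\int_0^x(h(u(t,0))^2+\sigma^2)^{1/2}dt|$. Then $\phi=e^{-F}w_o$ belongs to $H^1_0(S^+)$. The equation for $w_o$ gives
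$$\iint(|\nabla\phi|^2-pu^{p-1}\phi^2)=\iint F'^2\phi^2 .$$
Since $F'^2<\lambda$, we conclude that $\phi=0$. ∎

## 4 Classification in a Strip

Let $U_*(y)$ be the positive solution that does not depend on $x$; it is unique by scaling. Let $-\nu^2<0$ and $\chi_*>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\partial_y^2-pU_*^{p-1}$ on $I$, with $\nu>0$. The second eigenvalue is positive, since $-U_*'$ is a positive solution on $(0,\pi/2]$. By Corollary 3.1(i),

$$\mathcal J(pU_*^{p-1})=\operatorname{span}\{\chi_*\cos\nu x,\ \chi_*\sin\nu x\}. \tag{4.1}$$

THEOREM 4.1. *Let $1<p\le3$. There is a family $U_s$, $s_0\le s\le s_1$, of positive solutions of $\Delta u+u^p=0$ in $S$, $u=0$ on $\partial S$, such that every positive solution is a translate of exactly one $U_s$. The family is continuous in $C^2_{loc}(\bar S)$, and each $U_s$ is even in $x$ and in $y$. Moreover:*

*(i) $U_{s_0}=U_*$.*

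*(ii) For $s_0<s<s_1$, $U_s$ has minimal period $2T(s)$ in $x$, and $\partial_xU_s<0$ in $(0,T(s))\times I$. The function $T$ is real analytic. It tends to $\pi/\nu$ as $s\to s_0$ and to $\infty$ as $s\to s_1$.*

*(iii) $U_{s_1}$ tends to $0$ as $|x|\to\infty$, and $\partial_xU_{s_1}<0$ for $x>0$. Its Jacobi fields in $H^1_0(S)$ are the multiples of $\partial_xU_{s_1}$.*

Proof. *Step 1: symmetry.* Let $u\in\mathcal S_0$ with $u_x\not\equiv0$. Suppose $a_u'(x_0)=0$. Corollary 3.1(i), applied to $u(x,y)-u(2x_0-x,y)$, shows that $u$ is even about $x_0$. Applied to $u_x$, it shows that $a_u''(x_0)\ne0$.

Consequently, if $a_u'$ has two consecutive zeros at distance $T$, then $u$ has minimal period $2T$. After a translation, $u$ is even about $0$ and $T$, and $a_u'<0$ on $(0,T)$. We call a solution in this position a *wave* with half-period $T$.

*Step 2: nonperiodic solutions.* Suppose that $a_u'$ has at most one zero. Then $a_u$ has limits at $\pm\infty$. Any limit $v$ of translates going to infinity has $a_v$ constant. Hence $v_x=0$, and $v$ is $0$ or $U_*$.

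If $v=U_*$, then by Corollary 3.1(ii), suitable multiples of translates of $u_x$ converge to a nonzero $w$ in the space (4.1). The function $a_w$ changes sign, whereas $a_u'$ has one sign near each end. This contradiction shows that $u\to0$ at both ends. In particular $a_u$ has a maximum, and $u$ is even about it.

There is at most one such solution up to translation. Indeed, let $u,v$ be two of them. Translate each so that $0$ is the first point at which $a_u$, respectively $a_v$, takes a given small positive value. By Lemma 2.1(ii), Corollary 3.1(iii) applies to $u-v$ with $x_0=0$. It gives $u=v$.

*Step 3: the family.* Let $\Sigma$ be the set of the numbers $s=a_u(0)$, where $u$ is a wave. Each $s\in\Sigma$ determines its wave $U_s$, and $\Sigma$ is bounded. To see that it is nonempty, minimize $\|\nabla u\|_2^2/\|u\|_{p+1}^2$ among functions with a long prescribed period. The minimum stays bounded as the period grows, while the quotient of $U_*$ does not.

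We claim that $\Sigma$ is open. Write $u(x,y)=\phi(x/T,y)$ and consider the system
$$T^{-2}\phi_{xx}+\phi_{yy}+\phi^p=0,\qquad a_\phi(0)=s$$
for $(\phi,T)$. Here $\phi$ is $2$-periodic, even in both variables, zero on $\partial S$, and locally in $W^{2,q}$ with $q>2$. Near a wave the system is analytic, because $\phi^p=(\phi/\cos y)^p\cos^py$ and $\phi/\cos y$ is continuous and bounded below by a positive constant. The linearization is Fredholm of index zero.

An element $(\psi,\tau)$ of its kernel gives
$$w=\psi(x/T,y)-(\tau/T)\,xu_x\in\mathcal J(pu^{p-1}),\qquad z_w(0)=0 .$$
So $w=0$. Since $xu_x$ is unbounded, $\tau=0$ and $\psi=0$. The implicit function theorem proves the claim and the analyticity of $T(s)$. It also shows that

$$\mathcal J(pU_s^{p-1})=\operatorname{span}\{\partial_xU_s,\partial_sU_s\},\qquad\partial_sU_s=\text{periodic}-\frac{T'}{T}\,x\,\partial_xU_s. \tag{4.2}$$

Poincaré's inequality on one period gives $\sup U_s\ge1$. So $\Sigma$ is bounded away from $0$, by Lemma 2.1(ii). Let $s$ tend to a boundary point of $\Sigma$. Then $U_s$ converges to a positive solution $u$ such that $a_u$ is maximal at $0$ and $u$ is not a wave. By Steps 1 and 2, there are at most two such solutions: $U_*$ and the decaying one. Hence $\Sigma$ is an interval, and both occur at its ends. Call these ends $s_0$ and $s_1$, respectively.

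As $s\to s_0$, the quotient $(U_s-U_*)/(s-s_0)$ tends to a positive multiple of $\chi_*\cos\nu x$. Since $a_{U_s}$ is maximal at $0$, we get $s_0<s_1$. Likewise, suitable multiples of $\partial_xU_s$ tend to $\chi_*\sin\nu x$, so $T(s)\to\pi/\nu$. Finally, $a'_{U_{s_1}}$ has only one zero and it is simple, so $T(s)\to\infty$ as $s\to s_1$.

*Step 4: eigenvalues and monotonicity.* For a wave $u$, consider the linearized operator on $(0,T)\times I$, with the Dirichlet condition at $y=\pm\pi/2$. Let $\lambda_j^{XY}$ be its eigenvalues under condition $X$ at $x=0$ and condition $Y$ at $x=T$. Here $D$ stands for Dirichlet and $N$ for Neumann.

A null eigenfunction extends by reflection to a bounded Jacobi field. If it is odd about $0$ or about $T$, then it is a multiple of $u_x$, by Lemma 3.2 and Corollary 3.1(i). Thus $0$ is a simple eigenvalue of the problem $DD$, and it is not an eigenvalue of $DN$ or $ND$.

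For $U_*$ with $T=\pi/\nu$, separation of variables gives

$$\lambda_2^{DD}>0,\qquad\lambda_2^{DN}>0,\qquad\lambda_2^{ND}>0. \tag{4.3}$$

By continuity in $s$, (4.3) holds for every wave. So $u_x$ is the first eigenfunction of $DD$, and it is negative in $(0,T)\times I$. Letting $s\to s_1$ and using the strong maximum principle, we obtain $\partial_xU_{s_1}<0$ for $x>0$.

Any two decaying Jacobi fields of $U_{s_1}$ are linearly dependent. Otherwise a nonzero combination $w$ would have $a_w(x_0)=0$ at a very negative $x_0$, contrary to Corollary 3.1(iii). This completes (iii). ∎

REMARK 4.1. Consider $-\Delta-pU_{s_1}^{p-1}$ on the half-strip $x>0$, with the Neumann condition at $x=0$. Its essential spectrum begins at $1$, and its first two min-max values satisfy

$$\lambda_1^N<0<\lambda_2^N. \tag{4.4}$$

The first inequality follows by testing with $U_{s_1}$. Letting $s\to s_1$ in $\lambda_2^{ND}>0$ gives $\lambda_2^N\ge0$, and Theorem 4.1(iii) excludes equality.

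## 5 Application to Thin Annuli

For $\varepsilon>0$, solutions of (1.2) are no longer even in $y$, so Theorem 3.1 does not apply. The next lemma replaces it.

LEMMA 5.1. *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $w$ be either the difference of two members of $\mathcal S_\varepsilon$ or a bounded Jacobi field of one member. If $z_w(0)=0$, then $w=0$.*

Proof. Suppose that $w_n\ne0$ are counterexamples with $\varepsilon_n\to0$. In the first case write $w_n=u_n-v_n$. In the second, let $u_n=v_n$ be the underlying solution. With $h$ as in Lemma 3.2, the function
$$\max_y|w_n(x,y)|\,\exp\Big(-\Big|\int_0^xh(u_n(t,0))\,dt\Big|\Big)$$
attains its maximum at some $x_n$. After a reflection, $x_n\ge0$.

Translate $x_n$ to the origin, and divide $w_n$ by $N_n=\max_y|w_n(x_n,y)|$. Along a subsequence we obtain limits $u,v\in\mathcal S_0$ and $w\ne0$ such that
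$$\Delta w+Vw=0,\qquad V=p\int_0^1(tu+(1-t)v)^{p-1}dt,\qquad|w|\le\exp\Big|\int_0^xh(u(t,0))\,dt\Big| .$$
If $u\ne v$, then $N_n$ stays away from $0$, so $w$ is a nonzero multiple of $u-v$. If $u=v$, then Lemma 3.2 applies. In both cases $w$ is even in $y$. Since $h\le\sqrt2<\mu$, we have $w\in\mathcal J(V)$.

If $x_n$ has a bounded subsequence, then $z_w$ vanishes somewhere, contrary to Corollary 3.1(i). So $x_n\to\infty$, and the choice of $x_n$ gives the stronger bound

$$|w(x,y)|\le\exp\Big(-\int_x^0h(u(t,0))\,dt\Big)\qquad(x<0). \tag{5.1}$$

In particular, $w\to0$ and $u-v\to0$ as $x\to-\infty$. Theorem 4.1 leaves two cases.

First suppose that $u$ is $U_*$ or a translate of a wave. Then $v$ does not decay, so it is also periodic in $x$. The function $u-v$ is almost periodic and tends to $0$ at $-\infty$, so $u=v$. But by (4.1) and (4.2), no nonzero member of $\mathcal J(pu^{p-1})$ tends to $0$ at $-\infty$.

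Otherwise $u$ and $v$ tend to $0$ at $-\infty$. Then (5.1) and elliptic estimates give $|z_w(x)|\le Ce^{\sqrt2x}$ for $x<0$. This contradicts Corollary 3.1(iii), since $\sqrt2>5/4$. ∎

DEFINITION 5.1. *A solution $v$ of (1.1) on an annulus is a* $k$-peak solution *if it is even and $2\pi/k$-periodic in the polar angle $\varphi$, and $\partial_\varphi v<0$ for $0<\varphi<\pi/k$.*

THEOREM 5.1. *Let $1<p\le3$. There are positive constants $\varepsilon_0,c,C,N$ such that the following holds for (1.1) on every annulus whose radii have ratio $e^{\pi\varepsilon}$, $0<\varepsilon\le\varepsilon_0$.*

*(i) There is exactly one radial solution. Every other solution is a rotation of a $k$-peak solution for some $k\ge1$. It has exactly $2k$ critical points, of which exactly $k$ are local maxima.*

*(ii) A $k$-peak solution has Morse index $2k-1$ or $2k$.*

*(iii) A $k$-peak solution exists for every $1\le k<\nu_\varepsilon/\varepsilon$, where $\nu_\varepsilon\to\nu$ as $\varepsilon\to0$. None exists for $k>C/\varepsilon$, and there are at most $N$ for each $k$.*

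*(iv) For $1\le k\le c/\varepsilon$ there is exactly one $k$-peak solution $v$. Its Morse index is $2k-1$, and the kernel of its linearization is spanned by $\partial_\varphi v$.*

Proof. We work with (1.2) and decrease $\varepsilon_0$ finitely many times.

*Step 1: symmetry and limits.* Poincaré's inequality gives $e^{\pi\varepsilon}\sup u^{p-1}\ge1$ for every periodic positive solution. So the $x$-independent positive solutions tend to $U_*$ as $\varepsilon\to0$. Since $U_*$ is a nondegenerate solution of its ODE, there is exactly one for small $\varepsilon$. Let $-\nu_\varepsilon^2$ be the first eigenvalue of its linearized ODE, with $\nu_\varepsilon>0$. Then $\nu_\varepsilon\to\nu$.

By Lemma 5.1, Step 1 of the proof of Theorem 4.1 applies to (1.2). Hence every nonradial solution is, after a rotation, a wave. Its half-period is $T=\pi/(k\varepsilon)$ for an integer $k\ge1$.

Let $u_n$ be waves with half-periods $T_n$ and $\varepsilon_n\to0$. A subsequence converges to some $U_s$. We claim that $T_n\to T(s)$, where $T(s_0)=\pi/\nu$ and $T(s_1)=\infty$. For $s>s_0$, this holds because the zeros of $a'_{U_s}$ are simple.

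Let $s=s_0$. Every limit $v$ of translates of $u_n$ has $a_v\le s_0$, so it is $U_*$ or $0$. By the intermediate value theorem only $U_*$ occurs, so $u_n\to U_*$ uniformly. Divide $\partial_xu_n$ by its supremum norm, and translate a point where that norm is attained to $x=0$. A subsequence converges to a nonzero bounded Jacobi field of $U_*$. By Lemma 3.2 and (4.1), the spacing $T_n$ of the zeros of $a_{u_n}'$ tends to $\pi/\nu$. This proves the claim.

Since $T(s)$ has a positive lower bound, we obtain $k\le C/\varepsilon$.

*Step 2: monotonicity.* If $T_n$ is bounded, then (4.3) holds for $u_n$ with $n$ large, by continuity of the eigenvalues.

Suppose $T_n\to\infty$. Since $a_{u_n}$ decreases on $(0,T_n)$, Lemma 2.1(ii) shows that $u_n-U_{s_1}\to0$ uniformly on $(0,T_n)\times I$. Using (4.4) and a slowly varying partition of unity in $x$, we get

$$\lambda_1^{NN}<0<\lambda_2^{NN} \tag{5.2}$$

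for large $n$. This implies (4.3). The same argument gives (5.2) for any potentials that approach $pU_{s_1}^{p-1}$ uniformly on $(0,T_n)\times I$.

Thus (4.3) holds for all waves when $\varepsilon$ is small. As before, $\lambda_1^{DD}=0$ and $u_x<0$ in $(0,T)\times I$. So $u$ gives a $k$-peak solution.

The critical points of $u$ lie on the lines $x\in T\mathbb Z$. By Lemma 2.2, each cross-section of a normalized limit has exactly one critical point in $\bar I$, and it is a nondegenerate maximum. By compactness, the same holds for $u$ when $\varepsilon$ is small. The critical points on $x\in2T\mathbb Z$ are the maxima of $u$. The others are strict minima in the $x$-direction. This proves (i).

*Step 3: the Morse index.* Let $L_\gamma$ be the linearized operator on complex functions with $\phi(x+2T,y)=e^{i\gamma}\phi(x,y)$. The Morse index is the sum of the numbers of negative eigenvalues of $L_\gamma$ over $\gamma=2\pi j/k$, $0\le j<k$.

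The operator $L_\pi$ splits into the problems $DN$ and $ND$. Each has first eigenvalue below $\lambda_1^{DD}=0$ and, by (4.3), positive second eigenvalue. So $L_\pi$ has two negative eigenvalues and no kernel.

Now let $\gamma\notin\pi\mathbb Z$, and suppose $L_\gamma\phi=0$ with $\phi\ne0$. Then $\phi$, $\bar\phi$ and $u_x$ are bounded complex Jacobi fields with three different multipliers, so they are linearly independent. This contradicts Lemma 5.1.

By continuity, $L_\gamma$ has two negative eigenvalues and no kernel for all $\gamma\in(0,2\pi)$. Also by continuity, $L_0$ has at most two negative eigenvalues. It has at least one, as we see by testing with $u$. This proves (ii).

The operator $L_0$ splits into $NN$ and $DD$. Hence, if (5.2) holds, the index is $2k-1$ and the kernel is spanned by $u_x$.

*Step 4: existence.* Let $T=\pi/(k\varepsilon)>\pi/\nu_\varepsilon$. On $(0,T)\times I$, minimize $\iint|\nabla u|^2$ subject to $\iint e^{2\varepsilon y}|u|^{p+1}=1$ and $u=0$ at $y=\pm\pi/2$. A multiple of a nonnegative minimizer extends by reflection to a positive solution with $\lambda_2^{NN}\ge0$ on this rectangle.

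The radial solution has $\lambda_2^{NN}\le\pi^2/T^2-\nu_\varepsilon^2<0$. So our solution is nonradial, and its half-period is $T/j$ for an integer $j$. If $j\ge2$, then $u_x$ changes sign in $(0,T)\times I$. This gives $\lambda_2^{NN}<\lambda_2^{DD}\le0$, where the first inequality is strict by unique continuation. Hence $j=1$.

*Step 5: counting.* Suppose $u_n\ne v_n$ are waves with the same $\varepsilon_n\to0$ and the same $T_n\to\infty$. Then $u_n-v_n$ is a null eigenfunction of the problem $NN$ for a potential that approaches $pU_{s_1}^{p-1}$ uniformly. This contradicts (5.2). Together with Steps 2–4, it proves (iv) for a small $c$.

It remains to find $N$. If there were none, we would have $\varepsilon_n\to0$ and $T_n\to T<\infty$ for which the number of waves tends to infinity. By compactness, it suffices to bound the number of solutions near each possible limit $U$ of these waves.

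Rescale the problem $NN$ to a fixed rectangle. As in Section 4, it depends analytically on the unknown function, on the length $T'$ and on $\varepsilon$. Its kernel at $U$ consists of bounded Jacobi fields that are even in $x$, so it has dimension at most one. If the kernel is trivial, the nearby solution is unique. Otherwise, the Lyapunov–Schmidt reduction identifies the nearby solutions with the small zeros $t$ of a scalar analytic function $g(t,T',\varepsilon)$.

Suppose $g(\cdot,T,0)\equiv0$. By Theorem 4.1, $T/T(s)$ is then an integer for uncountably many $s$. The analytic function $T(s)$ would be constant, whereas it tends to infinity. So $g(\cdot,T,0)$ vanishes to finite order at $0$. By Rouché's theorem, this order bounds the number of small zeros for $(T',\varepsilon)$ near $(T,0)$. This completes (iii). ∎

With base space $L=\{0\}$, the method of [15] seeks local minimizers of the energy $\int_\Omega(\frac12|\nabla v|^2-\frac1{p+1}|v|^{p+1})$ on the Nehari manifold. We can now identify all of them.

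COROLLARY 5.1. *Let $1<p\le3$ and $n\ge1$. On every sufficiently thin annulus, (1.1) has, up to rotation, exactly one solution of each odd Morse index at most $n$. It has no solution of even Morse index at most $n$. Up to sign and rotation, the $1$-peak solution is the only local minimizer of the energy on the Nehari manifold.*

Proof. The Morse index of the radial solution tends to infinity as $\varepsilon\to0$, since $\nu_\varepsilon/\varepsilon\to\infty$. The first two claims then follow from Theorem 5.1. A local minimizer on the Nehari manifold is a solution with MI $=1$, and so it does not change sign. This gives the last claim. ∎

REMARK 5.1. On a sufficiently thin annulus, there is no positive solution with unequally spaced peaks, and none with MI $=2$ or $4$. The solutions with one, two, three and four peaks have indices $1,3,5,7$. Our $\varepsilon_0$ comes from a compactness argument, so we do not claim that it covers the particular annulus computed in [15].

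Three questions remain open. The assumption $p\le3$ enters through the explicit bound of Theorem 2.1, and we do not know whether the classification holds for larger $p$. We do not know whether $T(s)$ is monotone, and so we cannot say whether uniqueness and MI $=2k-1$ hold for every $k$ that occurs. Finally, the symmetry of positive solutions on thick annuli is not decided here.
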